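\documentclass[11pt]{article}

\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,bbm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheoremstyle{breakit}{\topsep}{\topsep}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{breakit}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheoremstyle{breakup}{\topsep}{\topsep}{}{}{\bfseries}{}{\newline}{}
\theoremstyle{breakup}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\two}{\mathbbm{2}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\LFP}{\mathrm{LFP}}
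\newcommand{\GFP}{\mathrm{GFP}}
\newcommand{\suppt}{\mathrm{suppt}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\snd}{\mathsf{snd}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\lam}{\mathrm{lam}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\even}{\mathtt{even}}
\newcommand{\odd}{\mathtt{odd}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathbb{S}}
\allowdisplaybreaks

\title{Trading types for truth values in coalgebraic higher-order\\ modal fixed-point logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the higher types of coalgebraic HFL can be replaced by a larger lattice of truth values. We answer this for coloured coalgebras of set functors preserving inclusions, intersections and weak pullbacks. If the supports of the functor have bounded cardinality, every sentence can be brought down to order $0$. Otherwise, for each $k$, some two-valued sentence of order $k+1$ cannot be recovered from any sentence of order $k$, whatever its lattice and modalities. In the latter case, with monotone connectives allowed, least fixed-points of order $m$ together with greatest fixed-points of order $n$ require exactly order $m$ if $m=n$, and exactly order $\min(m,n)+1$ if $m\neq n$.
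\end{abstract}

\tableofcontents

\section{Introduction}

There are two well-established ways of enriching the modal $\mu$-calculus. The first is to take fixed-points at higher types, which gives the higher-order modal fixed-point logic (HFL) of \citet{VV2004}. The second is to vary the modalities, as in the coalgebraic $\mu$-calculus \citep{CKP2011}, and the lattice of truth values \citep{HSC2016}. The \emph{coalgebraic HFL} of \citet{TBG2026} does both, and thereby accommodates the probabilistic HFL of \citet{MKT2021}. Once the order and the lattice are parameters of the same logic, one can ask whether the second makes the first redundant. Can every higher-order formula be rewritten at order $0$ over a larger lattice? To our knowledge, this question has not been considered.

Over the two-element lattice, the order hierarchy is strict. This was shown by \citet{ALS2007} through the complexity of model checking on finite systems; see \citet{BKL2022} for a capture theorem for polyadic HFL. Such arguments cannot settle our question, since we shall see that on finite transition systems a change of lattice does remove all higher types. A more robust technique is due to \citet{Arnold1999}, who proved the alternation hierarchy of the $\mu$-calculus strict by constructing a tree that encodes its own acceptance game. It was adapted to alternation in order-1 HFL by \citet{Bruse2016,Bruse2018}, and \citet{Lange2015} used a related diagonalisation for the polyadic $\mu$-calculus. All of these results compare two-valued formulas with two-valued formulas. Outside modal logic, \citet{Platek1966} gave reduction theorems for least fixed-points of high type over the hereditarily monotone functionals, whereas \citet{Longley2018} showed that the fixed-point operators of PCF form a strict hierarchy.

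We work with coalgebras of $F(-)\times C$, where $C$ is a finite set of at least two colours and $F$ preserves inclusions, intersections and weak pullbacks. The answer is a dichotomy (Theorem~\ref{thm:main}). If the supports of $F$ have bounded cardinality, as for Markov chains, then a change of lattice brings every sentence down to order $0$. If they do not, as for Kripke frames, then every level of the order hierarchy survives every change of lattice. In this second case we determine exactly how much can be saved. A sentence with only one kind of fixed-point still comes down to order $0$. When monotone connectives are allowed, the fragment with $\mu$ up to order $m$ and $\nu$ up to order $n\neq m$ comes down to order $\min(m,n)+1$ and no further. We also show that the collapse needs large lattices: on coloured binary trees, $\P\omega$ suffices for all two-valued sentences, while the hierarchy is strict against all countable lattices.

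The main ingredient is a single formula of order $k+1$ which, given suitable operations of base type, evaluates any sentence over any lattice whose greatest fixed-points have order at most $k$. The lower bounds then follow Arnold's idea of a self-describing model, with this formula in place of an acceptance game.

\section{Syntax and semantics}

Throughout, $F\colon\Set\to\Set$ is a functor preserving inclusions, weak pullbacks, and intersections of non-empty families of subsets. These conditions follow from the standing assumptions of \citet[Section~3]{TBG2026}. They also hold for the discrete distribution functor, once a distribution is identified with its non-zero part. We fix a finite set $C$ of \emph{colours} containing two distinct elements $\even$ and $\odd$, and put $G\coloneqq F(-)\times C$. The functor $G$ has the same preservation properties. A \emph{coalgebra} is a pair $\S=(S,\sigma)$ with $\sigma\colon S\to GS$.

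The \emph{support} $\suppt(A)$ of $A\in FX$ is the least $Y\subseteq X$ with $A\in FY$, and similarly for $G$. For $f\colon X\to X'$ and $Y'\subseteq X'$, preservation of weak pullbacks shows that $(Ff)(A)\in FY'$ if and only if $A\in F(f^{-1}[Y'])$. Hence
\begin{equation}\label{eq:support}
\suppt((Ff)(A))=f[\suppt(A)].
\end{equation}
We say that $F$ has \emph{bounded supports} if one cardinal bounds the sizes of all supports.

We recall the logic. \emph{Types} are built from $\bullet$ and $\to$, with $\ord(\bullet)=0$ and $\ord(\tau_1\to\tau_2)=\max(\ord(\tau_1)+1,\ord(\tau_2))$. Let $\B$ be a complete lattice. An $n$-ary \emph{modality over $\B$} is a family of monotone maps $\heartsuit_X\colon(\B^X)^n\to\B^{GX}$, natural in $X$. A \emph{connective} is a monotone map $\B\to\B$. An \emph{operator} is a modality, a connective, or one of $\top,\bot,\land,\lor$. The \emph{formulas over $\B$} are the simply typed terms of the grammar
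\[
\varphi\Coloneqq X \mid o(\varphi,\dots,\varphi)\mid \lambda X^\tau.\varphi\mid\varphi\varphi\mid\mu X^\tau.\varphi\mid\nu X^\tau.\varphi,
\]
where the operator $o$ takes arguments of type $\bullet$ to a result of type $\bullet$. A \emph{sentence} is a closed formula of type $\bullet$.

Given a complete lattice $L$, let $L_\bullet\coloneqq L$, and let $L_{\tau_1\to\tau_2}$ be the lattice $[L_{\tau_1}\to L_{\tau_2}]$ of monotone maps, ordered pointwise. Any interpretation of the operators by monotone operations on $L$ extends to all formulas, with $\mu$ and $\nu$ denoting least and greatest fixed-points. The semantics $\sem{-}_\S$ in a coalgebra is obtained by taking $L\coloneqq\B^S$, interpreting a modality by $\vec a\mapsto\heartsuit_S(\vec a)\circ\sigma$, and interpreting the other operators pointwise. Over $\two=\{0,1\}$, every colour is a nullary modality. By \eqref{eq:support}, there are also modalities $\Box$ and $\Diamond$ which quantify over the \emph{successors} of a state $s$, that is, over $\suppt(\sigma(s))$.

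\begin{definition}
The \emph{order} of a sentence is the largest order of the type of a subformula. A formula has \emph{$\nu$-order at most $k$} if $\ord(\tau)\leq k$ for each of its subformulas $\nu X^\tau.\theta$, and likewise for $\mu$.
\end{definition}

\begin{remark}
We depart from \citet{TBG2026} in two respects. First, we count open subformulas as well as closed ones, since a vacuous bound variable could otherwise conceal any order. Second, we admit connectives, which generalise their thresholds $[\varphi]_J$. This strengthens the lower bounds. Our translations to order $0$ will not use connectives, but our translation to order $k+1$ will.
\end{remark}

If a sentence has $\mu$-order and $\nu$-order at most $k$, then its $\beta$-normal form has order at most $k$. This follows by induction from the root, because the head of an application in a normal form is a variable or a fixed-point formula.

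Every sentence $\varphi$ over $\B$ has a \emph{dual} $\varphi^\op$ over $\B^\op$, obtained by exchanging $\top$ with $\bot$, $\land$ with $\lor$, and $\mu$ with $\nu$. Since $(L^\op)_\tau=(L_\tau)^\op$, the two sentences denote the same function on states.

\begin{definition}
Let $\varphi$ be a sentence over $\B$, and let $\psi$ be a sentence over $\B'$.
\begin{enumerate}
\item We say that $\psi$ \emph{expresses} $\varphi$ if there is a top-preserving order embedding $\iota\colon\B\to\B'$ such that $\sem\psi_\S=\iota\circ\sem\varphi_\S$ for all coalgebras $\S$.
\item We say that $\psi$ \emph{determines} $\varphi$ if there is a function $d\colon\B'\to\B$, not necessarily monotone, such that $\sem\varphi_\S=d\circ\sem\psi_\S$ for all coalgebras $\S$.
\end{enumerate}
\end{definition}

Write $\S,s\Vdash\varphi$ when $\sem\varphi_\S(s)=\top$. If $\psi$ expresses $\varphi$, then it determines $\varphi$ and is satisfied by the same states. We prove upper bounds for the stronger notion and lower bounds for the weaker one. Two standard lemmas will be used repeatedly.

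\begin{lemma}\label{lem:fix}
Let $L$ and $L'$ be complete lattices, and let $f\colon L\to L$ be monotone.
\begin{enumerate}
\item If $e\colon L\to L'$ and $r\colon L'\to L$ are monotone and $re=\id$, then $\LFP(efr)=e(\LFP(f))$ and $\GFP(efr)=e(\GFP(f))$.
\item If $h\colon L\to L'$ preserves all suprema and $hf=f'h$ with $f'$ monotone, then $h(\LFP(f))=\LFP(f')$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, $e$ and $r$ restrict to mutually inverse monotone maps between the fixed-points of $f$ and those of $efr$. In the second, $h$ sends the transfinite iterates of $f$ from $\bot$ to those of $f'$.
\end{proof}

\begin{lemma}\label{lem:hom}
Suppose that the operators of a sentence are interpreted in both $L$ and $L'$, and that $h\colon L\to L'$ commutes with them and preserves all suprema and infima. Then $h$ sends the value of the sentence in $L$ to its value in $L'$. In particular, $\sem\varphi_\S=\sem\varphi_{\S'}\circ f$ for every sentence $\varphi$ and coalgebra morphism $f\colon\S\to\S'$.
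\end{lemma}
\begin{proof}
Let $R_\bullet$ be the graph of $h$, and let $R_{\tau_1\to\tau_2}$ relate two functions when they send $R_{\tau_1}$-related arguments to $R_{\tau_2}$-related results. By induction on $\tau$, the set $R_\tau\subseteq L_\tau\times L'_\tau$ is closed under all suprema and infima. Related endofunctions therefore have related transfinite iterates, and so have related least and greatest fixed-points. An induction on formulas now shows that related environments give related values. For the last claim, take $h\coloneqq(-)\circ f\colon\B^{S'}\to\B^S$, which commutes with modalities by naturality.
\end{proof}

\section{Bounded supports}

When supports are bounded, a truth value can record the entire behaviour of a state. We compute this record by relation lifting, in the manner of the characteristic formulas of \citet{Moss1999}.

We use two known facts. Every accessible endofunctor of $\Set$ has a final coalgebra \citep{Barr1993}. If $G$ is finitary, with final coalgebra $(W,\zeta)$, then the maps $\beta_n\colon W\to G^n1$, where $\beta_0$ is the unique map and $\beta_{n+1}\coloneqq G\beta_n\circ\zeta$, are jointly injective \citep{Worrell2005}.

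\begin{theorem}\label{thm:bounded}
Suppose that $F$ has bounded supports. Then there is a set $Z$ such that every sentence $\varphi$ over any complete lattice $\B$ is expressed by a connective-free sentence of order $0$ over $\B\times\P Z$. If all supports are finite and $F$ sends finite sets to countable sets, then $Z$ can be chosen countable.
\end{theorem}
\begin{proof}
The functor $G$ is accessible, so it has a final coalgebra $\W=(W,\zeta)$. We first find a set $Z$ and a unary modality $\nabla$ over $\P Z$ such that the sentence $\theta\coloneqq\nu X^\bullet.\nabla X$ satisfies
\begin{equation}\label{eq:antichain}
\sem\theta_\W(w)\subseteq\sem\theta_\W(w')\quad\Longrightarrow\quad w=w'.
\end{equation}

For $h\colon X\to\P Y$, let $R_h\coloneqq\{(x,y):y\in h(x)\}$, with projections $\pi_1$ and $\pi_2$. Define $\overline Gh\colon GX\to\P GY$ by
\[
\overline Gh(A)\coloneqq\{\,(G\pi_2)(B): B\in GR_h\text{ and }(G\pi_1)(B)=A\,\}.
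\]
This is monotone in $h$, as $G$ preserves inclusions. We have $\overline G(hf)=\overline Gh\circ Gf$, as $R_{hf}$ is the pullback of $\pi_1$ along $f$. Moreover, if $h=\{g(-)\}$ for a function $g$, then $\overline Gh=\{(Gg)(-)\}$.

In general, take $Z\coloneqq W$ and $\nabla_X(h)(A)\coloneqq\zeta^{-1}[\overline Gh(A)]$. For $h\colon W\to\P W$, the inequality $h\leq\nabla_W(h)\circ\zeta$ says precisely that $R_h$ carries a coalgebra structure making both projections morphisms. By finality, the largest such relation is the diagonal. So $\sem\theta_\W(w)=\{w\}$, which gives \eqref{eq:antichain}.

Under the additional hypotheses, $G$ is finitary and preserves countability. Take instead the countable set $Z\coloneqq\coprod_nG^n1$. Write $h_n\coloneqq h(-)\cap G^n1$, and put $\nabla_X(h)(A)\coloneqq G^01\cup\bigcup_n\overline Gh_n(A)$. By induction on $n$, every solution of $h=\nabla_W(h)\circ\zeta$ has $h_n=\{\beta_n(-)\}$. So \eqref{eq:antichain} follows from the joint injectivity of the $\beta_n$.

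Now define a monotone map $d\colon\P Z\to\B$ by $d(x)\coloneqq\sup\{\sem\varphi_\W(w):\sem\theta_\W(w)\subseteq x\}$. The equality $d\circ\sem\theta=\sem\varphi$ holds in $\W$ by \eqref{eq:antichain}, and hence in every coalgebra by Lemma~\ref{lem:hom}. Define modalities over $\B\times\P Z$ by
\[
\nabla'_X(h)(A)\coloneqq\big(\top,\ \nabla_X(\pi_2h)(A)\big)\quad\text{and}\quad\nabla''_X(h)(A)\coloneqq\big(d(\nabla_X(\pi_2h)(A)),\ Z\big).
\]
The sentence $\nabla''(\nu X^\bullet.\nabla'X)$ takes the value $(\sem\varphi_\S(s),Z)$ at a state $s$, so it expresses $\varphi$.
\end{proof}

\section{A normal form}

In this section the supports of $F$ may have any size. Fix $k\in\omega$ and a sentence $\varphi$ over $\B$ of $\nu$-order at most $k$. Its $\mu$-order is unrestricted. Let $\Omega$ be the finite set consisting of $\top,\bot,\land,\lor$ and the operators in $\varphi$. Fix also a coalgebra $\S$, and let $L\coloneqq\B^S$. None of the syntax constructed below will depend on $\S$.

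We begin by gathering all least fixed-points into one countable system of equations. Call a type \emph{low} if its order is at most $k$. Call a formula \emph{admissible} if its operators lie in $\Omega$ and its $\nu$-order is at most $k$. Fix variables $X_1,X_2,\dots$. A \emph{low context} has the form $\Gamma=(X_1:\tau_1,\dots,X_l:\tau_l)$ with every $\tau_i$ low. A \emph{low environment} $\eta$ is such a context together with an element of $L_\Gamma\coloneqq\prod_iL_{\tau_i}$. We write $(\eta,a)$ for the extension of $\eta$ which assigns $a$ to the \emph{next variable} $X_{l+1}$.

Let $\mathcal J$ be the countable set of derivable judgements $\Gamma\vdash\chi:\tau$ in which $\Gamma$ and $\tau$ are low and $\chi$ is admissible. Subformulas of $\chi$ need not have low types. For each such judgement, introduce an unknown $E(\chi,-)\in[L_\Gamma\to L_\tau]$. Consider the following equations, in which $X$ is the next variable and $\vec\chi=\chi_1\dots\chi_n$ with $n\geq0$:
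\begin{align}
E(\chi,\eta)(a)&=E(\chi X,(\eta,a)),\tag{E1}\label{E1}\\
E(o(\chi_1,\dots,\chi_n),\eta)&=o(E(\chi_1,\eta),\dots,E(\chi_n,\eta)),\tag{E2}\label{E2}\\
E(X_i\vec\chi,\eta)&=\eta(X_i)\,E(\chi_1,\eta)\cdots E(\chi_n,\eta),\tag{E3}\label{E3}\\
E((\nu X.\theta)\vec\chi,\eta)&=\GFP\big(a\mapsto E(\theta,(\eta,a))\big)\,E(\chi_1,\eta)\cdots E(\chi_n,\eta),\tag{E4}\label{E4}\\
E((\mu Y.\theta)\vec\chi,\eta)&=E(\theta[\mu Y.\theta/Y]\vec\chi,\eta),\tag{E5}\label{E5}\\
E((\lambda Y.\theta)\chi_0\vec\chi,\eta)&=E(\theta[\chi_0/Y]\vec\chi,\eta).\tag{E6}\label{E6}
\end{align}
Equation \eqref{E1} is used at arrow types, and the others at type $\bullet$. Each unknown then has exactly one equation, and all judgements on the right lie in $\mathcal J$. So the right-hand sides define a monotone map $\Phi$ on the complete lattice of all families $E$.

The next lemma is an adequacy theorem in the style of \citet{Plotkin1977}. It makes no continuity assumption.

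\begin{lemma}\label{lem:adequacy}
The least fixed-point $E$ of $\Phi$ is given by $E(\chi,\eta)=\sem\chi_\S(\eta)$.
\end{lemma}
\begin{proof}
The semantics satisfies the equations, so $E(\chi,\eta)\leq\sem\chi(\eta)$.

For the converse, we define a relation by induction on an arbitrary type $\tau=\tau_1\to\dots\to\tau_n\to\bullet$. Let $\eta$ be a low environment, let $a\in L_\tau$, and let $\chi$ be admissible of type $\tau$ in the context of $\eta$. Write $a\lhd_\eta\chi$ if
\[
a\,b_1\cdots b_n\leq E(\chi\chi_1\dots\chi_n,\eta')\quad\text{whenever $\eta'$ is a low extension of $\eta$ and $b_i\lhd_{\eta'}\chi_i$ for all $i$.}
\]
This relation persists under extensions of $\eta$, and is therefore preserved by application. For fixed $\chi$ and $\eta$, the set of $a$ with $a\lhd_\eta\chi$ is closed under all suprema. At low types we also have:
\begin{enumerate}
\item[(a)] $\eta(X_i)\lhd_\eta X_i$;
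\item[(b)] if $a\lhd_\eta\chi$, then $a\leq E(\chi,\eta)$.
\end{enumerate}
These are proved together by induction on the type. Statement (a) follows from \eqref{E3} and from (b) at the argument types. For (b), take any arguments $b_1,\dots,b_n$, and extend $\eta$ to $\eta'$ by assigning them to the next $n$ variables $\vec X$. By (a) at the argument types and by \eqref{E1}, we get $a\vec b\leq E(\chi\vec X,\eta')=E(\chi,\eta)\vec b$.

We now claim the following for every admissible formula $\theta$, typed in any context. If $\delta$ is an environment for that context, and $\gamma$ is a substitution with $\delta(Y)\lhd_\eta\gamma(Y)$ for all its variables $Y$, then $\sem\theta(\delta)\lhd_\eta\theta\gamma$. We argue by induction on $\theta$, for all $\eta$ at once. Variables and applications are immediate, and operators follow from \eqref{E2} and monotonicity.

Let $\theta=\lambda Y.\theta_0$. Given an extension $\eta'$ and $b_0\lhd_{\eta'}\chi_0$, the inductive hypothesis yields $\sem\theta(\delta)(b_0)\lhd_{\eta'}\theta_0(\gamma[Y\mapsto\chi_0])$. Supply the remaining arguments and use \eqref{E6}.

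Let $\theta=\mu Y.\theta_0$. By the inductive hypothesis and \eqref{E5}, the set of $a$ with $a\lhd_\eta\theta\gamma$ is closed under the map $a\mapsto\sem{\theta_0}(\delta[Y\mapsto a])$. Being closed under suprema, it contains all transfinite iterates of this map from $\bot$, and so contains $\sem\theta(\delta)$.

Let $\theta=\nu Y.\theta_0$, which has low type, and put $a\coloneqq\sem\theta(\delta)$. Take an extension $\eta'$ with next variable $X$, and take $b_i\lhd_{\eta'}\chi_i$. Put $\theta'\coloneqq\theta_0(\gamma[Y\mapsto X])$, so that $\theta\gamma=\nu X.\theta'$. By (a) and the inductive hypothesis,
\[
a=\sem{\theta_0}(\delta[Y\mapsto a])\lhd_{(\eta',a)}\theta'.
\]
So $a\leq E(\theta',(\eta',a))$ by (b), and hence $a$ lies below the greatest fixed-point in \eqref{E4} at $\eta'$. Also $b_i\leq E(\chi_i,\eta')$ by (b). Therefore $a\vec b\leq E((\theta\gamma)\vec\chi,\eta')$, which proves the claim.

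By (a), the claim applies with $\delta=\eta$ and $\gamma$ the identity. Then (b) gives $\sem\chi(\eta)\leq E(\chi,\eta)$.
\end{proof}

\begin{theorem}\label{thm:onekind}
Every sentence over $\B$ which contains no $\nu$, or contains no $\mu$, is expressed by a connective-free sentence of order $0$ over $\B^\omega$.
\end{theorem}
\begin{proof}
We use the diagonal embedding $\B\to\B^\omega$. It preserves both $\top$ and $\bot$, so by duality we may assume that $\varphi$ contains no $\nu$. Let $N$ be the countably infinite set of admissible sentences without $\nu$. The equations for the unknowns $E(\chi,\varnothing)$ with $\chi\in N$ are instances of \eqref{E2}, \eqref{E5} and \eqref{E6}, and mention no other unknowns. By Lemmas~\ref{lem:fix}(2) and~\ref{lem:adequacy}, their least solution is $(\sem\chi)_{\chi\in N}$.

Identify $L^N$ with $(\B^N)^S$. These equations then read $X=u(X)\lor\heartsuit X$. Here the modality $\heartsuit$ over $\B^N$ computes the coordinates $\chi$ which begin with a modality, the connective $u$ computes the other coordinates, and each returns $\bot$ elsewhere. Put $u^*(b)\coloneqq\LFP(y\mapsto u(y)\lor b)$, and let $\spadesuit$ be the modality $u^*\circ\heartsuit$. Every pre-fixed-point of $X\mapsto u(X)\lor\heartsuit X$ is a pre-fixed-point of $\spadesuit$, and every fixed-point of $\spadesuit$ is a fixed-point of the former map. So their least fixed-points agree. Let $d\colon\B^N\to\B^N$ copy coordinate $\varphi$ into every coordinate. Then $d\circ\spadesuit$ is a modality, and $(d\circ\spadesuit)(\mu X^\bullet.\spadesuit X)$ expresses $\varphi$.
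\end{proof}

For instance, Theorem~\ref{thm:onekind} applies to the order-1 formula with which \citet[Section~3]{TBG2026} compute the value of an automaton.

When $\nu$ is present, the unknowns of the system have infinitely many different types, and we need an interpreter to solve it. For later use, we keep track of how its operations of base type depend on the coalgebra.

\begin{definition}\label{def:local}
Let $Q$ be an infinite set. A \emph{condition} on a set $S$ is a formal expression $\bigvee_{i}\bigwedge_{j}\bigvee_{l}\,(s_{ijl},q_{ijl})$ with atoms in $S\times Q$, where each index set may be empty and may depend on the preceding indices. It is evaluated at $x\colon S\to\P Q$ by reading an atom $(s',q')$ as $q'\in x(s')$.

A \emph{local operation} is a formula $g(X)$ over $\P Q$, built by operators alone from a variable $X$ of type $\bullet$, with the following property. For every set $S$ and all $s\in S$, $A\in GS$ and $q\in Q$, there is a condition $\alpha$ on $S$ such that:
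\begin{enumerate}
\item every index set in $\alpha$ has size at most $|Q|^{|\suppt(A)|+1}$;
\item in every coalgebra $(S,\sigma)$ with $\sigma(s)=A$, and for every $x\colon S\to\P Q$, we have $q\in g(x)(s)$ if and only if $\alpha$ holds at $x$.
\end{enumerate}
\end{definition}

Let $Q$ be the disjoint union $\B+\omega$. Define $e\colon\B\to\P Q$ and $r\colon\P Q\to\B$ by
\[
e(b)\coloneqq\{\,b'\in\B:b'\leq b\,\}\cup\omega\quad\text{and}\quad r(x)\coloneqq\sup(x\cap\B).
\]
Both maps are monotone, $re=\id$, and $e$ preserves $\top$. We also apply them pointwise to functions on $S$.

\begin{theorem}\label{thm:interpreter}
For each $k\in\omega$ there is a sentence $\Ev_k[g_1,\dots,g_M]$, of order at most $k+1$ and $\nu$-order at most $k$, whose only operators are lattice operators and unary symbols $g_1,\dots,g_M$, with the following property. For every complete lattice $\B$ and every sentence $\varphi$ over $\B$ of $\nu$-order at most $k$, the symbols can be interpreted by local operations over $\P(\B+\omega)$ so that
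\[
\sem{\Ev_k[g_1,\dots,g_M]}_\S=e\circ\sem\varphi_\S\quad\text{for all coalgebras $\S$.}
\]
\end{theorem}
\begin{proof}
We code all low types into one type, turn the system $\Phi$ into a program, and write an interpreter for programs. The first two steps adapt the usual reduction to pure types \citep[see][]{LN2015}.

\medskip\noindent\emph{Step 1: pure types.}
Fix a bijection $Q+Q\cong Q$. Direct images along the two injections give connectives $\mathsf{inl}$ and $\mathsf{inr}$ over $\P Q$, and inverse images give connectives $\fst$ and $\snd$. Then $\langle x,y\rangle\coloneqq\mathsf{inl}\,x\lor\mathsf{inr}\,y$ is a pairing with projections $\fst$ and $\snd$.

Define types $\overline0\coloneqq\bullet$ and $\overline{j+1}\coloneqq\overline j\to\bullet$. Let $D_j$ be the interpretation of $\overline j$ over $D_0\coloneqq(\P Q)^S$, and let $V\coloneqq D_k$. Extend pairing, projections, $\bot$, $\lor$, and conjunction with an element of $D_0$ pointwise to every $D_j$. Code tuples by $[\,]\coloneqq\bot$ and $[x_1,\dots,x_{n+1}]\coloneqq\langle[x_1,\dots,x_n],x_{n+1}\rangle$. The $i$-th projection of an $n$-tuple is $\pr_i\coloneqq\snd\circ\fst^{n-i}$.

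Define $\mathrm{up}_j\colon D_j\to D_{j+1}$ and $\mathrm{dn}_j\colon D_{j+1}\to D_j$ by
\[
\mathrm{up}_0(x)\coloneqq\lambda y.x,\qquad\mathrm{dn}_0(f)\coloneqq f\bot,\qquad\mathrm{up}_{j+1}(f)\coloneqq f\circ\mathrm{dn}_j,\qquad\mathrm{dn}_{j+1}(f)\coloneqq f\circ\mathrm{up}_j.
\]
Then $\mathrm{dn}_j\mathrm{up}_j=\id$ by induction. Composing these gives maps $i_j\colon D_j\to V$ and $p_j\colon V\to D_j$ with $p_ji_j=\id$, for $j\leq k$. The map $i_jp_j$ fixes the image of $i_{j'}$ whenever $j'\leq j$. The map $p_0$ is either the identity or evaluation at a fixed argument, so it commutes with forming tuples. For $1\leq j\leq k$, a monotone $f\colon V\to V$, and $v,w\in V$, put
\begin{align*}
\lam_j(f)&\coloneqq i_j\Big(\lambda z^{\overline{j-1}}.\ p_j\big(f(i_{j-1}(\fst\,z))\big)(\snd\,z)\Big),\\
\app_j(v)(w)&\coloneqq i_j\Big(\lambda z^{\overline{j-1}}.\ p_j(v)\langle p_{j-1}(w),z\rangle\Big).
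\end{align*}
All of these maps are defined by formulas without fixed-points. Substituting one definition into the other gives
\begin{equation}\label{eq:beta}
\app_j(\lam_j(f))=i_jp_j\circ f\circ i_{j-1}p_{j-1}.
\end{equation}

\medskip\noindent\emph{Step 2: low types.}
We define $e_\tau\colon L_\tau\to V$ and $r_\tau\colon V\to L_\tau$ for low $\tau$. Put $e_\bullet\coloneqq i_0e$ and $r_\bullet\coloneqq rp_0$. For $\tau=\tau_1\to\tau_2$ of order $j$, put
\[
e_\tau(f)\coloneqq\lam_j(e_{\tau_2}\circ f\circ r_{\tau_1})\quad\text{and}\quad r_\tau(v)\coloneqq r_{\tau_2}\circ\app_j(v)\circ e_{\tau_1}.
\]
Each $e_\tau$ takes values in the image of $i_{\ord(\tau)}$. As $\ord(\tau_1)\leq j-1$ and $\ord(\tau_2)\leq j$, an induction using \eqref{eq:beta} shows that
\begin{equation}\label{eq:app}
\app_j(e_\tau(f))(e_{\tau_1}(a))=e_{\tau_2}(f(a))\quad\text{and}\quad r_\tau e_\tau=\id.
\end{equation}
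For a low context $\Gamma$, put $e_\Gamma(\eta)\coloneqq[e_{\tau_1}(\eta(X_1)),\dots,e_{\tau_l}(\eta(X_l))]$ and $r_\Gamma(v)\coloneqq(r_{\tau_i}(\pr_iv))_i$, so that $r_\Gamma e_\Gamma=\id$. Write $c_\tau\coloneqq e_\tau r_\tau$ and $c_\Gamma\coloneqq e_\Gamma r_\Gamma$. For $o\in\Omega$ of arity $n$, define
\[
\hat o(x)\coloneqq e\big(o(r(\pr_1x),\dots,r(\pr_nx))\big).
\]
This is a unary modality over $\P Q$ if $o$ is a modality, and a connective otherwise.

\medskip\noindent\emph{Step 3: programs.}
A \emph{program} is a system of equations $f_n=\lambda v.B_n$, for $n\in\omega$, with unknowns in $[V\to V]$. Each $B_n$ must be one of the following \emph{instructions}, where the \emph{operands} $f$ and $f'$ are unknowns, $1\leq j\leq k$, and $o\in\Omega$:
\begin{gather*}
v,\qquad\bot,\qquad\fst\,v,\qquad\snd\,v,\qquad f(f'v),\qquad\langle fv,f'v\rangle,\\
\app_j(fv)(f'v),\qquad\lam_j(\lambda w.f\langle v,w\rangle),\qquad\nu w^{\overline k}.f\langle v,w\rangle,\qquad i_0(\hat o(p_0v)).
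\end{gather*}
We regard all instructions of the last form as being of one \emph{kind}, so there are $2k+8$ kinds. An \emph{expression} is a finite tree of instructions, each operand being a subtree or an element of $\mathcal J$. Given $\xi\in[V\to V]^{\mathcal J}$, an expression denotes a monotone map $V\to V$. The maps $c_\tau$ and $c_\Gamma$ are denoted by expressions, since
\begin{align*}
c_\bullet(v)&=i_0(\hat\lor(p_0[v,v])),\\
c_{\tau_1\to\tau_2}(v)&=\lam_j\big(\lambda w.c_{\tau_2}(\app_j(v)(c_{\tau_1}w))\big),\\
c_\Gamma(v)&=[c_{\tau_1}(\pr_1v),\dots,c_{\tau_l}(\pr_lv)].
\end{align*}

For $t=(\Gamma\vdash\chi:\tau)\in\mathcal J$, put $\mathbf e(E)_t\coloneqq e_\tau\circ E_t\circ r_\Gamma$ and $\mathbf r(\xi)_t\coloneqq r_\tau\circ\xi_t\circ e_\Gamma$. Then $\mathbf{re}=\id$. Say that an expression $P$ \emph{tracks} a quantity $H(E,\eta)\in L_\tau$ if, for all $\xi$ and all $\eta\in L_\Gamma$, the map denoted by $P$ sends $e_\Gamma(\eta)$ to $e_\tau(H(\mathbf r(\xi),\eta))$. We have the following.
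\begin{enumerate}
\item The unknown $E_t(\eta)$ is tracked by $c_\tau\circ t$, and $\eta(X_i)$ is tracked by $\pr_i$.
\item If $P_i$ tracks $H_i$ for each $i$, then $v\mapsto i_0(\hat o(p_0[P_1v,\dots,P_nv]))$ tracks $o(H_1,\dots,H_n)$.
\item If $P$ tracks a function $H$ of order $j$ and $P'$ tracks an argument $H'$ for it, then $v\mapsto\app_j(Pv)(P'v)$ tracks $H(H')$, by \eqref{eq:app}.
\item Suppose that $P$ tracks $H(E,(\eta,a))\in L_{\tau_2}$, where $a\in L_{\tau_1}$, and let $j\coloneqq\ord(\tau_1\to\tau_2)$. Then
\[
P\langle e_\Gamma(\eta),c_{\tau_1}w\rangle=e_{\tau_2}\big(H(\mathbf r(\xi),(\eta,r_{\tau_1}w))\big)\quad\text{for all }w\in V.
\]
So if $j\leq k$, then $v\mapsto\lam_j(\lambda w.P\langle v,c_{\tau_1}w\rangle)$ tracks the function $a\mapsto H(E,(\eta,a))$. If $\tau_1=\tau_2$, then $v\mapsto\nu w.P\langle v,c_{\tau_1}w\rangle$ tracks the greatest fixed-point of this function, by Lemma~\ref{lem:fix}(1).
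\end{enumerate}
Hence the right-hand side of the equation for $t$ among \eqref{E1}--\eqref{E6} is tracked by some expression $P_t$. It follows that $P_t\circ c_\Gamma$ denotes $(\mathbf e\Phi\mathbf r(\xi))_t$.

Give an unknown to every node of every tree $P_t\circ c_\Gamma$, and let an operand $t\in\mathcal J$ refer to the root of the corresponding tree. Enumerate these unknowns so that $f_0$ is the root for $\varnothing\vdash\varphi:\bullet$. This yields a program. As the trees are finite, restriction to the roots is an order isomorphism from the solutions of the program to the fixed-points of $\mathbf e\Phi\mathbf r$. By Lemmas~\ref{lem:fix}(1) and~\ref{lem:adequacy}, the least solution satisfies
\begin{equation}\label{eq:result}
p_0(f_0(\bot))=p_0(e_\bullet(\sem\varphi_\S))=e\circ\sem\varphi_\S.
\end{equation}

\medskip\noindent\emph{Step 4: the interpreter.}
We store the program in connectives. Let $\mathsf{start}$ be constant with value $\{0\}\subseteq\omega$. Let $\mathsf{arg}_1$ and $\mathsf{arg}_2$ be the direct images along the partial functions on $\omega\subseteq Q$ which send $n$ to the indices of the operands $f$ and $f'$ of $B_n$. For each kind $K$, let $\mathsf{is}_K(x)$ be $Q$ if $x$ contains some $n$ with $B_n$ of kind $K$, and $\varnothing$ otherwise. Define $\mathsf{is}_o$ in the same way for the instruction using $\hat o$, and put
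\[
\mathsf{run}(y)\coloneqq\bigvee_{o\in\Omega}\big(\mathsf{is}_o(\fst\,y)\land\hat o(\snd\,y)\big).
\]
The symbols $g_1,\dots,g_M$ stand for $\mathsf{inl}$, $\mathsf{inr}$, $\fst$, $\snd$, $\mathsf{start}$, $\mathsf{arg}_1$, $\mathsf{arg}_2$, $\mathsf{run}$ and the $\mathsf{is}_K$. Their number depends only on $k$.

Let $\widetilde B_K$ be the instruction of kind $K$ with $f$ replaced by $I(\mathsf{arg}_1x)$, with $f'$ replaced by $I(\mathsf{arg}_2x)$, and with $\hat o(-)$ replaced by $\mathsf{run}\langle x,-\rangle$. Put
\[
\mathsf{Int}\coloneqq\mu I^{\bullet\to\overline k\to\overline k}.\lambda x^\bullet.\lambda v^{\overline k}.\bigvee_K\big(\mathsf{is}_K(x)\land\widetilde B_K\big),
\]
and let $\Ev_k$ be the $\beta$-normal form of $p_0(\mathsf{Int}\,(\mathsf{start}\,\bot)\,\bot)$. It has $\mu$-order at most $k+1$ and $\nu$-order at most $k$, and hence order at most $k+1$.

Let $\underline n\in D_0$ be constant with value $\{n\}$. At $x=\underline n$, the disjunction reduces to $B_n$, with each unknown $f_m$ read as $I(\underline m)$. So the map $I\mapsto(I(\underline n))_{n\in\omega}$ intertwines the map defining $\mathsf{Int}$ with the map defining the program. It preserves all suprema, so by Lemma~\ref{lem:fix}(2) it sends $\sem{\mathsf{Int}}$ to the least solution of the program. The required equality is now \eqref{eq:result}.

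\medskip\noindent\emph{Step 5: locality.}
Fix $s$, $A$ and $q$ as in Definition~\ref{def:local}. For each of our operations $g$ other than $\mathsf{run}$, the statement $q\in g(x)(s)$ is either always true or a disjunction of at most $|Q|$ atoms.

Next consider $q\in\hat o(x)(s)$. This is always true if $q\in\omega$, so let $q\in\B$. Put $Y\coloneqq\suppt(A)$ if $o$ is a modality, and $Y\coloneqq\{s\}$ otherwise. The value $o(a_1,\dots,a_n)(s)$ is a monotone function $o_A$ of the restrictions of the $a_i$ to $Y$; for a modality, this is naturality along $Y\subseteq S$. Moreover, $b\leq r(y)$ holds exactly when no $b'\not\geq b$ is an upper bound of $y\cap\B$. Therefore $q\in\hat o(x)(s)$ is equivalent to
\[
\bigvee_{\substack{h_1,\dots,h_n\colon Y\to\B\\ q\leq o_A(h_1,\dots,h_n)}}\ \ \bigwedge_{\substack{1\leq i\leq n,\ s'\in Y\\ b'\in\B,\ b'\not\geq h_i(s')}}\ \ \bigvee_{\substack{b''\in\B\\ b''\not\leq b'}}\ b''\in\pr_i(x)(s').
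\]
Each innermost statement is an atom, since $\pr_i$ is an inverse image map. As $Q$ is infinite, all index sets have size at most $|Q|^{|\suppt(A)|+1}$. To obtain a condition for $\mathsf{run}$, rename the atoms along $\snd$, add the disjunction expressing $\mathsf{is}_o(\fst\,y)$ to each conjunction, and take the disjunction over the finite set $\Omega$.
\end{proof}

\begin{corollary}\label{cor:upper}
Every sentence of $\nu$-order at most $k$, and every sentence of $\mu$-order at most $k$, is expressed by a sentence with connectives of order at most $k+1$.
\end{corollary}
\begin{proof}
The first case is Theorem~\ref{thm:interpreter}. In the second, duality gives a sentence of order at most $k+1$ with value $\iota\circ\sem\varphi$, for an order embedding $\iota$. To make the embedding top-preserving, apply the connective which sends every $y\geq\iota(\top)$ to $\top$ and fixes all other elements.
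\end{proof}

\section{The order hierarchy}

We now replace the symbols of $\Ev_k$ by fixed two-valued formulas, which read conditions off the coalgebra. For a colour $c$, write $\langle c\rangle X\coloneqq\Diamond(c\land X)$. Define formulas of order $0$ by
\begin{align*}
\mathsf{Some}(X)&\coloneqq\mu Y^\bullet.\Diamond\big((\even\land X)\lor(\odd\land Y)\big),\\
\mathsf{All}(X)&\coloneqq\nu Y^\bullet.\Box\big((\odd\land X)\lor(\even\land Y)\big),\\
O_m(X)&\coloneqq\langle\even\rangle^{m+1}\langle\odd\rangle\,\mathsf{Some}(\mathsf{All}(\mathsf{Some}(X)))\qquad\text{for }m\in\omega,
\end{align*}
and put
\[
\Diag_k\coloneqq O_0\big(\Ev_k[O_1,\dots,O_M]\land\Ev_k[O_{M+1},\dots,O_{2M}]\big).
\]
This is a connective-free sentence over $\two$, of order at most $k+1$ and $\nu$-order at most $k$. Its only modalities are $\Box$, $\Diamond$, $\even$ and $\odd$.

\begin{theorem}\label{thm:diagonal}
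Let $\psi$ be a sentence of order at most $k$ over a complete lattice $\B$. Suppose that either
\begin{enumerate}
\item[(I)] $F$ does not have bounded supports; or
\item[(II)] some support has at least two elements, and $\B$ is countable.
\end{enumerate}
Then for every subset $J\subseteq\B$ there is a coalgebra $\S$ with a state $*$ such that
\[
\S,*\Vdash\Diag_k\quad\text{if and only if}\quad\sem\psi_\S(*)\notin J.
\]
In particular, $\psi$ does not determine $\Diag_k$.
\end{theorem}
\begin{proof}
Both $\psi$ and $\psi^\op$ have $\nu$-order at most $k$. Theorem~\ref{thm:interpreter} gives local operations $g_1,\dots,g_M$ for $\psi$ and $g_{M+1},\dots,g_{2M}$ for $\psi^\op$, all over $\P Q$ with $Q=\B+\omega$. We shall construct a coalgebra $\S$ containing a copy of $S\times Q$ on which $O_m$ acts as $g_m$.

In case (I), let $\kappa$ be the supremum of $|Q|,2^{|Q|},2^{2^{|Q|}},\dots$, and call a set \emph{narrow} if its size is less than $\kappa$. In case (II), let $\kappa\coloneqq\aleph_0$, and call a set \emph{narrow} if it has at most one element. In both cases:
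\begin{enumerate}
\item[(a)] every set of size at most $\kappa$ is the union of an $\omega$-sequence of narrow sets;
\item[(b)] if $Y$ is the union of a narrow set and a singleton, then $|Q|^{|Y|+1}\leq\kappa$, and $Y$ is the support of some $A_Y\in FY$.
\end{enumerate}
For the last assertion, map a sufficiently large support onto $Y$ and use \eqref{eq:support}.

\medskip\noindent\emph{The states.}
Let $S_0,\dots,S_4$ be the least sets such that, writing $S\coloneqq S_0+\dots+S_4$,
\[
S_0=\{*\}+(S\times Q)\quad\text{and}\quad S_{l+1}=\{\,(Y_0,Y_1,\dots):\text{each $Y_n$ is a narrow subset of $S_l$}\,\}
\]
for $0\leq l\leq3$. Every new element is formed from at most $\kappa$ earlier ones, so the construction from the empty sets closes after $\kappa^+$ stages. Give the states in $S_l$ the colour $\even$ or $\odd$ according to the parity of $l$. To define $\sigma(s)$, it now suffices to specify a set $Y$ of successors as in (b); we then let $\sigma(s)$ be $A_Y$ paired with the colour of $s$.

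The successors of $(Y_0,Y_1,\dots)\in S_{l+1}$ are its tail $(Y_1,Y_2,\dots)$ and the elements of $Y_0$. The tail has the same colour as the sequence, and the elements of $Y_0$ have the opposite colour. Call the elements of $\bigcup_nY_n$ the \emph{members} of the sequence. However $\sigma$ is defined on $S_0$, the formula $\mathsf{Some}(X)$ holds at a state of $S_1$ or $S_3$ exactly when some member lies in $X$. Likewise, $\mathsf{All}(X)$ holds at a state of $S_2$ exactly when every member lies in $X$.

Define $h\colon\P S\to(\P Q)^S$ by $h(X)(s)\coloneqq\{\,q\in Q:(s,q)\in X\,\}$. Let $\alpha$ be a condition on $S$ with index sets of size at most $\kappa$. Its atoms are states in $S_0$. Applying (a) three times, we obtain a state $\ulcorner\alpha\urcorner\in S_3$ at which $\mathsf{Some}(\mathsf{All}(\mathsf{Some}(X)))$ holds if and only if $\alpha$ holds at $h(X)$.

\medskip\noindent\emph{The transitions from $S_0$.}
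To each state in $S_0$ we attach such conditions $\alpha_0,\dots,\alpha_{2M}$, and we give it the single successor
\[
(\{\ulcorner\alpha_0\urcorner\},\dots,\{\ulcorner\alpha_{2M}\urcorner\},\varnothing,\varnothing,\dots)\in S_4.
\]
For $0\leq m\leq2M$, the formula $O_m(X)$ then holds at this state if and only if $\alpha_m$ holds at $h(X)$.

At $*$, let every $\alpha_m$ be the disjunction of the atoms $(*,b)$ with $b\in\B\setminus J$. The states $(s,q)$ are treated by recursion on the stage at which they appear. Since $s$ appears before $(s,q)$, the element $\sigma(s)$ is already defined. For $1\leq m\leq2M$, let $\alpha_m$ be the condition which Definition~\ref{def:local} provides for $g_m$, $s$, $\sigma(s)$ and $q$. Its index sets have size at most $\kappa$, by (b). Let $\alpha_0$ be the empty disjunction. This completes the definition of $\S=(S,\sigma)$.

\medskip\noindent\emph{The value of $\Diag_k$.}
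By construction, $h(O_m(X))=g_m(h(X))$ in $\S$ for all $X\subseteq S$ and $1\leq m\leq2M$. The map $h$ preserves all suprema and infima. So Lemma~\ref{lem:hom} and Theorem~\ref{thm:interpreter} give, for every $b\in\B$,
\begin{align*}
\S,(*,b)\Vdash\Ev_k[O_1,\dots,O_M]\quad&\Longleftrightarrow\quad b\leq\sem\psi_\S(*),\\
\S,(*,b)\Vdash\Ev_k[O_{M+1},\dots,O_{2M}]\quad&\Longleftrightarrow\quad b\geq\sem\psi_\S(*).
\end{align*}
The conjunction of these sentences therefore holds at $(*,b)$ exactly when $b=\sem\psi_\S(*)$. By the choice of $\alpha_0$ at $*$, the sentence $\Diag_k$ holds at $*$ exactly when $\sem\psi_\S(*)\notin J$.

Finally, if $\psi$ determined $\Diag_k$ through a function $d$, then $J\coloneqq d^{-1}(1)$ would give a contradiction.
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:main}
For $m,n\in\omega$, let $\ell(m,n)$ be the least $k$ such that every sentence of $\mu$-order at most $m$ and $\nu$-order at most $n$, over any complete lattice, is expressed by a sentence of order at most $k$ over some complete lattice, with connectives allowed. Then
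\[
\ell(m,n)=
\begin{cases}
0,&\text{if $F$ has bounded supports,}\\
m,&\text{if $F$ does not have bounded supports and $m=n$,}\\
\min(m,n)+1,&\text{if $F$ does not have bounded supports and $m\neq n$.}
\end{cases}
\]
The value is unchanged if ``expressed'' is weakened to ``determined'', or if only two-valued sentences are to be translated.
\end{theorem}
\begin{proof}
The three upper bounds are given by Theorem~\ref{thm:bounded}, by $\beta$-normalisation, and by Corollary~\ref{cor:upper}, respectively. For the lower bounds, use case (I) of Theorem~\ref{thm:diagonal}. The witness is $\Diag_{m-1}$ when $m=n\geq1$, and $\Diag_n$ when $m>n$. When $m<n$ it is $\Diag_m^\op$, which is determined by the same sentences as $\Diag_m$.
\end{proof}

Thus the order hierarchy survives every change of lattice for the power set functor and for labelled transition systems, while it collapses for Markov chains, whose supports are countable. For finitely branching systems we can also say how large a lattice the collapse needs.

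\begin{corollary}\label{cor:finitary}
Suppose that all supports are finite, that some support has at least two elements, and that $F$ sends finite sets to countable sets. Then every two-valued sentence is expressed by a connective-free sentence of order $0$ over $\P\omega$. However, no sentence of order at most $k$ over a countable lattice determines $\Diag_k$.
\end{corollary}
\begin{proof}
Here the set $Z=\coprod_nG^n1$ of Theorem~\ref{thm:bounded} is countably infinite, so $\two\times\P Z\cong\P\omega$. The second claim is case (II) of Theorem~\ref{thm:diagonal}.
\end{proof}

\begin{example}
Let $FX\coloneqq(X\times X)+X+1$ be the tree functor of \citet{TBG2026}. The two infinite lattices used in that paper behave in opposite ways. By Corollary~\ref{cor:finitary}, no sentence of order at most $k$ over $\omega+1$ determines $\Diag_k$. In contrast, a single sentence of order $0$ over $[0,1]$ determines all sentences.

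To see this, identify the Cantor set in $[0,1]$ with $\{0,1\}^\omega$ under the lexicographic order, and let $\lfloor x\rfloor$ be its largest element which is at most $x$. Assign distinct binary words of equal length to the pairs consisting of a summand of $F$ and a colour. Let $\heartsuit_X(h)(A,c)$ be the word for the summand of $A$ and the colour $c$, followed by: the interleaving of $\lfloor h(s_1)\rfloor$ and $\lfloor h(s_2)\rfloor$ if $A=(s_1,s_2)$; the sequence $\lfloor h(s)\rfloor$ if $A=s$; and $0^\omega$ otherwise. Interleaving is lexicographically monotone in both arguments, so $\heartsuit$ is a modality. On the final coalgebra, having the same value of $\mu X^\bullet.\heartsuit X$ is a bisimulation, and hence is equality. By Lemma~\ref{lem:hom}, this sentence determines every other. \qed
\end{example}

\section{Future work}

Three questions are left open by these results.

\begin{question}
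Does Corollary~\ref{cor:upper} hold with a connective-free translation?
\end{question}

At order $0$, we absorbed the connectives into a modality. The interpreter, on the other hand, uses connectives to rearrange its environment arbitrarily often between two transitions, and we do not know how to avoid this.

\begin{question}
What replaces the dichotomy of Theorem~\ref{thm:main} for arbitrary set functors?
\end{question}

The ultrafilter functor is a natural first case. It is not accessible, but its non-principal elements have no least support, so neither Theorem~\ref{thm:bounded} nor Theorem~\ref{thm:diagonal} applies.

\begin{question}
On coloured binary trees, can a sentence of order at most $k$ over a lattice of size less than $2^{\aleph_0}$ determine $\Diag_k$?
\end{question}

Corollary~\ref{cor:finitary} gives a negative answer under the continuum hypothesis. Our construction simulates countable conjunctions and disjunctions by binary branching, and does not reach uncountable ones.

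\begin{thebibliography}{99}
\addcontentsline{toc}{section}{References}

\bibitem[Arnold(1999)]{Arnold1999}
A.~Arnold. The $\mu$-calculus alternation-depth hierarchy is strict on binary trees. \emph{RAIRO Theoretical Informatics and Applications}, 33(4--5):329--339, 1999.

\bibitem[Axelsson et~al.(2007)]{ALS2007}
R.~Axelsson, M.~Lange, and R.~Somla. The complexity of model checking higher-order fixpoint logic. \emph{Logical Methods in Computer Science}, 3(2), 2007.

\bibitem[Barr(1993)]{Barr1993}
M.~Barr. Terminal coalgebras in well-founded set theory. \emph{Theoretical Computer Science}, 114(2):299--315, 1993.

\bibitem[Bruse(2016)]{Bruse2016}
F.~Bruse. Alternation is strict for higher-order modal fixpoint logic. arXiv:1609.04092, 2016.

\bibitem[Bruse(2018)]{Bruse2018}
F.~Bruse. \emph{Extremal Fixpoints for Higher-Order Modal Logic}. PhD thesis, Universit\"at Kassel, 2018.

\bibitem[Bruse et~al.(2022)]{BKL2022}
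F.~Bruse, D.~Kronenberger, and M.~Lange. Capturing bisimulation-invariant exponential-time complexity classes. arXiv:2209.10311, 2022.

\bibitem[C\^irstea et~al.(2011)]{CKP2011}
C.~C\^irstea, C.~Kupke, and D.~Pattinson. EXPTIME tableaux for the coalgebraic $\mu$-calculus. \emph{Logical Methods in Computer Science}, 7(3), 2011.

\bibitem[Hasuo et~al.(2016)]{HSC2016}
I.~Hasuo, S.~Shimizu, and C.~C\^irstea. Lattice-theoretic progress measures and coalgebraic model checking. In \emph{POPL}, 2016.

\bibitem[Lange(2015)]{Lange2015}
M.~Lange. The arity hierarchy in the polyadic $\mu$-calculus. arXiv:1509.03018, 2015.

\bibitem[Longley(2018)]{Longley2018}
J.~Longley. The recursion hierarchy for PCF is strict. \emph{Logical Methods in Computer Science}, 14(3), 2018.

\bibitem[Longley and Normann(2015)]{LN2015}
J.~Longley and D.~Normann. \emph{Higher-Order Computability}. Springer, 2015.

\bibitem[Mitani et~al.(2021)]{MKT2021}
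Y.~Mitani, N.~Kobayashi, and T.~Tsukada. A probabilistic higher-order fixpoint logic. \emph{Logical Methods in Computer Science}, 17(4), 2021.

\bibitem[Moss(1999)]{Moss1999}
L.~S. Moss. Coalgebraic logic. \emph{Annals of Pure and Applied Logic}, 96:277--317, 1999.

\bibitem[Platek(1966)]{Platek1966}
R.~A. Platek. \emph{Foundations of Recursion Theory}. PhD thesis, Stanford University, 1966.

\bibitem[Plotkin(1977)]{Plotkin1977}
G.~D. Plotkin. LCF considered as a programming language. \emph{Theoretical Computer Science}, 5(3):223--255, 1977.

\bibitem[Tay et~al.(2026)]{TBG2026}
R.~Tay, H.~Beohar, and C.~Grellois. A coalgebraic higher-order modal fixed-point logic. arXiv:2607.19160, 2026.

\bibitem[Viswanathan and Viswanathan(2004)]{VV2004}
M.~Viswanathan and R.~Viswanathan. A higher order modal fixed point logic. In \emph{CONCUR}, 2004.

\bibitem[Worrell(2005)]{Worrell2005}
J.~Worrell. On the final sequence of a finitary set functor. \emph{Theoretical Computer Science}, 338:184--199, 2005.

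\end{thebibliography}

\end{document}
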